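# The Modulus $\varepsilon\sqrt{\log(1/\varepsilon)}$ for Linearly Regular Split Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

The solution found by a split common fixed point algorithm depends on the directed operators that represent the sets. We ask how stable this solution can be made when the sets are perturbed by $\varepsilon$ in the Hausdorff distance. With orthogonal projections it may move by order $\sqrt\varepsilon$, even if both problems are linearly regular. For each $\delta\in(0,1)$ we construct firmly nonexpansive $E$-$\delta$ operators with which, for such problems, it moves by $O\big(\kappa\varepsilon\sqrt{n\log(1/\varepsilon)}\big)$. Here $\kappa$ is the regularity constant and $n$ is the larger of the two dimensions. For the parallel algorithm this order is optimal in $\varepsilon$, $\kappa$ and $n$ simultaneously, among all choices of firmly nonexpansive $E$-$\delta$ operators that commute with translations and dilations. Even without this invariance, no choice of nonexpansive $E$-$\delta$ operators, made independently of the starting point, removes the logarithmic factor for that algorithm.

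## 1. Introduction

This paper studies how the limit of a split common fixed point algorithm depends on the sets of the problem, and how far this dependence can be improved by the choice of operators.

The *split common fixed point problem* (SCFPP) of Censor and Segal [9] involves a nonzero real $M\times N$ matrix $A$, directed operators $U_1,\dots,U_p$ on $\mathbb R^N$ with fixed point sets $C_i$, and directed operators $T_1,\dots,T_r$ on $\mathbb R^M$ with fixed point sets $Q_j$. Its solution set is
$$\Gamma:=\{x\in\cap_{i=1}^pC_i\mid Ax\in\cap_{j=1}^rQ_j\}.$$
Two algorithms are given in [9]: one for $p=r=1$, which extends Byrne's CQ-algorithm [6], and a parallel one for the general case. Following Aharoni, Berman and Censor [1], that paper also introduces the *$E$-$\delta$ operators*, which replace the projection onto a set $E$ by the projection onto any sufficiently distant separating half-space. There this freedom is offered as a way to save computation. We put it to a different use.

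**Problem 1.1 (The stability problem).** *Fix $\delta\in(0,1)$. Choose an $E$-$\delta$ operator for every closed convex set $E$ so that the limit of the algorithm, for a given matrix and starting point, has the best possible modulus of continuity as a function of the sets.*

Given weights $\alpha_i,\beta_j>0$, we measure infeasibility by
$$\rho(x):=\Big(\sum_i\alpha_i\,d(x,C_i)^2+\sum_j\beta_j\,d(Ax,Q_j)^2\Big)^{1/2}.\tag{1}$$
The *distance* between two problems with the same matrix is
$$\Big(\sum_i\alpha_i\,d_H(C_i,C_i')^2+\sum_j\beta_j\,d_H(Q_j,Q_j')^2\Big)^{1/2},\tag{2}$$
where $d_H$ is the Hausdorff distance. Some regularity is needed for $\Gamma$ itself to be stable, and we use bounded linear regularity, as in [3]. A problem is *$(R,\kappa)$-regular at $x^0$* if
$$d(x^0,\Gamma)\le R\quad\text{and}\quad d(x,\Gamma)\le\kappa\rho(x)\ \text{ whenever }\|x-x^0\|\le2R.\tag{3}$$

For two such problems at distance $\varepsilon$, every solution of one within $2R$ of $x^0$ is within $\kappa\varepsilon$ of a solution of the other. The solutions that an algorithm selects can be much farther apart, because the orthogonal projection is only Hölder continuous of order $1/2$ in the set, see Daniel [10] and Moreau [15]. We construct operators for which the limits of either algorithm differ by
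$$O\Big(\kappa\varepsilon\sqrt{n\log\big(R/(\kappa\varepsilon)\big)}\Big),\qquad n:=\max\{N,M\},$$
for $\kappa\varepsilon\le R/3$ (Corollary 3.4 and Theorem 4.2). The constant depends only on $\delta$ and the relative step size. For the parallel algorithm we prove a matching lower bound for all firmly nonexpansive choices that commute with translations and dilations (Theorem 5.1). We also prove that the order in $\varepsilon$ cannot be improved by arbitrary nonexpansive choices that do not depend on the starting point (Theorem 5.2).

Earlier stability results are mostly of two kinds. Huong, Xu and Yen [14] and Uderzo [18] study Lipschitz properties of the solution *set* of a split problem. Censor, Motova and Segal [8] and De Bernardi and Miglierina [11] prove convergence when the perturbations vanish along the iteration. Neither kind compares the limits of two runs. The Steiner point yields retractions that are Lipschitz in the set [2, Chapter 9], but their standard estimates do not give nonexpansiveness in the point. Even with both properties, the direct estimate lets the errors of successive steps add up linearly, which leads to $\varepsilon\log(1/\varepsilon)$. Our main tool is a form of firm nonexpansiveness for *two different sets* (Theorem 2.6), under which the errors add up in squares.

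Section 2 constructs the operators. Section 3 treats the two-operators algorithm and Section 4 the parallel one. Section 5 contains the lower bounds.

## 2. Directed operators for nearby sets

Throughout, $E$ and $F$ are nonempty closed convex sets, possibly unbounded. We use the $E$-$\delta$ operators of [9] with $E$ described by its distance function.

**Definition 2.1.** Let $0<\delta\le1$. An operator $T=I-D$ is an *$E$-$\delta$ operator* if, for all $x$ and all $z\in E$,
$$\langle D(x),x-z\rangle\ge\|D(x)\|^2\quad\text{and}\quad\|D(x)\|\ge\delta\,d(x,E).\tag{4}$$
An *invariant rule* assigns to every $E$, in every dimension, a firmly nonexpansive $E$-$\delta$ operator $T_E$, such that $T_{\lambda E+v}(\lambda x+v)=\lambda T_E(x)+v$ for all $\lambda>0$ and all $x,v$.

By (4), $T$ is directed, $\operatorname{Fix}T=E$ and $\|D(x)\|\le d(x,E)$. For $\delta=1$ the only choice is the orthogonal projection $P_E$.

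**Example 2.2.** Let $E$ be the segment with endpoints $(\pm\sqrt\varepsilon,1)$ and $F$ the one with endpoints $(\pm\sqrt\varepsilon,1\mp\varepsilon)$. Then $d_H(E,F)\le\varepsilon$, but $P_E(0)=(0,1)$ and $P_F(0)=(\sqrt\varepsilon,1)/(1+\varepsilon)$. So with projections the limit can move by order $\sqrt\varepsilon$ even when there is a single nontrivial set.

The next definition describes the property that we need.

**Definition 2.3.** A pair of operators $T=I-D$, $T'=I-D'$ has *defect* $\omega\ge0$ if, for all $x,y$ and all $\theta\in(0,1]$,
$$\langle D(x)-D'(y),x-y\rangle\ge(1-\theta)\|D(x)-D'(y)\|^2-\omega^2/\theta.\tag{5}$$

Fix $\delta\in(0,1)$ and put
$$\delta_0:=\max\{\delta,4/5\},\qquad P:=\frac N{\delta_0(1-\delta_0)}.$$
Let $\sigma_E$ be the support function of $E\subseteq\mathbb R^N$, and let $B$ be the convex cone on which it is finite. For $x\notin E$ and $u\in B$ define
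$$h(u):=\langle u,x\rangle-\sigma_E(u),\qquad H(u):=h(u)-\tfrac12\|u\|^2.$$
The function $h$ is concave, positively homogeneous and somewhere positive, and $h(u)\le d(x,E)\|u\|$. The maximizer of $H$ is $x-P_E(x)$. We replace this maximizer by a mean.

For $b>0$, consider the probability measure on $B$ with density proportional to $e^{bH}$, with respect to Lebesgue measure on the span of $B$. Let $n_E\le N$ be the dimension of this span. We write $\mathbb E$, $\operatorname{Var}$ and $\operatorname{Cov}$ for moments under this measure. The bound on $h$ and the Gaussian factor justify all differentiations under the integral sign below.

Densities of this form are used as a regularized exponential mechanism by Gopi, Lee and Liu [13]. The variance bounds in the next lemma are of Brascamp–Lieb type [5], with a dimensional term as in [4, 12]. We derive them by the change of variables used in [12] and Prékopa's theorem [17], which states that integrating a log-concave function over some of its variables gives a log-concave function of the others.

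**Lemma 2.4.** *For all $e\in\mathbb R^N$ and $c\in\mathbb R$,*
$$\operatorname{Var}(\langle e,u\rangle+cH)\le\frac{\|e\|^2}b+\frac{Nc^2}{b^2},\qquad\operatorname{Var}\|u\|^2\le\frac4b\,\mathbb E\|u\|^2.\tag{6}$$
*Moreover, exactly one $b>0$ satisfies*
$$b\,\mathbb E\|u\|^2=P,\tag{7}$$
*and there the left-hand side of (7) has a positive derivative in $b$.*

**Proof.** For $s$ near $0$ put $k=1+cs$ and substitute $w=ku$. This gives
$$\log\int_Be^{bkH(u)+bs\langle e,u\rangle}du=-n_E\log k+\frac{bs^2\|e\|^2}{2k}+\log\int_Be^{bh(w)-b\|w-se\|^2/(2k)}dw.$$
The last exponent is jointly concave in $(w,s)$, so the last term is concave in $s$. Second derivatives at $s=0$ give the first inequality. Similarly, $\log\int_Be^{bh(u)-\|u\|^2/(2s)}du$ is concave in $s>0$, and its second derivative at $s=1/b$ gives the second inequality.

The quantity $s^{n_E}\int_Be^{bH(su)}du$ does not depend on $s>0$. Differentiating at $s=1$ yields
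$$b\,\mathbb E\|u\|^2=n_E+b\,\mathbb Eh.\tag{8}$$
With $\lambda=\sqrt b$ we have $b\,\mathbb Eh=\lambda\Lambda'(\lambda)$, where
$$\Lambda(\lambda):=\log\int_Be^{\lambda h(v)-\|v\|^2/2}dv$$
is convex. Since $h$ exceeds any given number on a set of positive measure, $\Lambda'(\lambda)\to\infty$ as $\lambda\to\infty$. For $\lambda\le1$ we have $\lambda\Lambda'(\lambda)\le\lambda\Lambda'(1)$. Finally, $\lambda\Lambda'$ has a positive derivative wherever it is positive. It therefore takes the value $P-n_E>0$ exactly once. $\square$

With $b$ determined by (7), define
$$S_E(x):=\begin{cases}\mathbb Eu,&\text{if }x\notin E,\\0,&\text{if }x\in E,\end{cases}\qquad T_E:=I-\delta S_E.\tag{9}$$

**Lemma 2.5.** *For every $x$ we have $x-S_E(x)\in E$ and $\|S_E(x)\|\le2d(x,E)$.*

**Proof.** Let $x\notin E$, $v\in B$ and $s>0$. Since $B+sv\subseteq B$ and $h(u+sv)\ge h(u)+sh(v)$,
$$1\ge\mathbb E\,e^{b(H(u+sv)-H(u))}\ge\mathbb E\,e^{bs(h(v)-\langle u,v\rangle-s\|v\|^2/2)}.$$
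Apply Jensen's inequality and let $s\to0$. We obtain $h(v)\le\langle S_E(x),v\rangle$, that is, $\langle v,x-S_E(x)\rangle\le\sigma_E(v)$. This proves the first claim.

By (7) and (8), $P-N\le b\,d(x,E)\sqrt{P/b}$. Hence
$$\|S_E(x)\|\le\sqrt{P/b}\le\frac P{P-N}\,d(x,E)\le2d(x,E).\qquad\square$$

**Theorem 2.6.** *The operators (9) form an invariant rule. If $E,F\subseteq\mathbb R^N$ and $d_H(E,F)\le\varepsilon$, then the pair $(T_E,T_F)$ has defect $\varepsilon\sqrt{8N/(1-\delta)}$.*

**Proof.** The two sets have the same cone $B$, on which $g:=\sigma_F-\sigma_E$ satisfies $|g(u)|\le\varepsilon\|u\|$. For $t\in[0,1]$ let $E_t$ be the closure of $(1-t)E+tF$, whose support function on $B$ is $\sigma_E+tg$. Put $x_t=x+t(y-x)$ and $S(t)=S_{E_t}(x_t)$.

First consider a value of $t$ with $x_t\notin E_t$. By Lemma 2.4 and the implicit function theorem, $b$ and $S$ are continuously differentiable near $t$. Denote derivatives in $t$ by dots, and set
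$$\zeta:=\frac d{dt}(bH)=\dot bH+b\langle u,y-x\rangle-bg,$$
$$W:=\sqrt{\frac{\operatorname{Var}\zeta}b},\qquad Z:=\sqrt{\frac bN}\,|\operatorname{Cov}(H,\zeta)|.$$
Then $\dot S=\operatorname{Cov}(u,\zeta)$. By the Cauchy–Schwarz inequality and (6),
$$\big|\langle e,\dot S\rangle+c\sqrt{b/N}\operatorname{Cov}(H,\zeta)\big|\le W\sqrt{\|e\|^2+c^2}$$
for all $e$ and $c$. Therefore
$$\|\dot S\|^2+Z^2\le W^2.\tag{10}$$

Differentiating (7) gives $\dot bP/b=-b\operatorname{Cov}(\|u\|^2,\zeta)$, so (6) implies $|\dot b|/b\le2W\sqrt{b/P}$. Also $|\operatorname{Cov}(g,\zeta)|\le\varepsilon W\sqrt P$, because $\mathbb Eg^2\le\varepsilon^2P/b$. We insert these two bounds into the identity
$$W^2=\frac{\dot b}b\operatorname{Cov}(H,\zeta)+\langle\dot S,y-x\rangle-\operatorname{Cov}(g,\zeta)$$
and obtain
$$\langle\dot S,y-x\rangle\ge q-\varepsilon W\sqrt P,\qquad q:=W^2-2\sqrt{\delta_0(1-\delta_0)}\,WZ.$$
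By (10),
$$q=\delta_0(W^2-Z^2)+\big(\sqrt{1-\delta_0}\,W-\sqrt{\delta_0}\,Z\big)^2\ge\delta_0\|\dot S\|^2.$$
Since $Z\le W$ and $\delta_0\ge4/5$, we also have $q\ge W^2/5$. Thus $\varepsilon W\sqrt P\le\theta q+5P\varepsilon^2/(4\theta)$. As $5P/4\le8N/(1-\delta)$, it follows that
$$\langle\dot S,y-x\rangle\ge(1-\theta)\delta_0\|\dot S\|^2-\frac{8N\varepsilon^2}{(1-\delta)\theta},\qquad0<\theta\le1.\tag{11}$$

The function $t\mapsto d(x_t,E_t)$ is convex and continuous, so its zeros form a closed, possibly empty, interval. On this interval $S=0$, and in its interior (11) is trivial. By Lemma 2.5, $S$ is continuous on $[0,1]$, and (11) with $\theta=1/2$ shows that $\dot S$ is bounded. We may therefore integrate (11) over $[0,1]$. Using $\int_0^1\|\dot S\|^2dt\ge\|S(1)-S(0)\|^2$ and multiplying by $\delta\le\delta_0$ gives (5) with the stated defect.

Taking $F=E$, $\varepsilon=0$ and $\theta\to0$ shows that $T_E$ is firmly nonexpansive. With $y\in E$ this is the first inequality of (4). The second follows from $x-S_E(x)\in E$. Translating both $x$ and $E$ leaves $h$ unchanged, and dilating both by $\lambda$ amounts to replacing $u$ by $\lambda u$ and $b$ by $b/\lambda^2$. Hence the rule is invariant. $\square$

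## 3. The two-operators algorithm

Let $p=r=1$, and let $U$ and $T$ be $E$-$\delta$ operators for the sets $C$ and $Q$. We recall Algorithm 3.2 of [9].

**Algorithm 3.1.**

**Initialization:** *Choose $x^0\in\mathbb R^N$ and $\gamma\in(0,2/L)$, where $L=\|A\|^2$.*

**Iterative step:** *Compute*
$$u^k=x^k+\gamma A^t(T-I)(Ax^k),\qquad x^{k+1}=U(u^k).$$

In this section the weights in (1) and (2) are $\alpha_1=1/\gamma$ and $\beta_1=1$, and we write $\nu:=2-\gamma L$. We compare $\{x^k\}$ with the sequence $\{y^k\}$ generated from $y^0=x^0$ by $E$-$\delta$ operators $U',T'$ for sets $C',Q'$. The first estimate requires neither regularity nor consistency.

**Lemma 3.2.** *Let $(U,U')$ and $(T,T')$ have defects $\omega_U$ and $\omega_T$, and let $\omega\ge(\omega_U^2/\gamma+\omega_T^2)^{1/2}$. Then*
$$\|x^k-y^k\|^2\le8k\gamma\omega^2/\nu\quad\text{for all }k\ge0.$$

**Proof.** Let $v^k$ be the intermediate point of the second sequence, and put $\Delta=(I-T)(Ax^k)-(I-T')(Ay^k)$. By (5) with $\theta=\nu/2$,
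$$\begin{aligned}\|u^k-v^k\|^2&\le\|x^k-y^k\|^2-2\gamma\langle\Delta,Ax^k-Ay^k\rangle+\gamma^2L\|\Delta\|^2\\&\le\|x^k-y^k\|^2+4\gamma\omega_T^2/\nu.\end{aligned}$$
Likewise, (5) with $\theta=1/2$ gives $\|x^{k+1}-y^{k+1}\|^2\le\|u^k-v^k\|^2+4\omega_U^2$. Since $\nu<2$, each iteration adds at most $8\gamma\omega^2/\nu$. $\square$

We combine this with the usual proof of linear convergence under linear regularity, see [3, 7].

**Theorem 3.3.** *In the setting of Lemma 3.2, assume that both problems are $(R,\kappa)$-regular at $x^0$. Then the sequences converge to solutions $x^*$ and $y^*$ of the respective problems, and for every $\ell\ge1$,*
$$\|x^*-y^*\|\le\frac{11\,\kappa\omega\sqrt\ell}{\nu\delta}+4Re^{-\ell}.\tag{12}$$

**Proof.** Put $a_k=\|(I-U)(u^k)\|$ and $b_k=\|(I-T)(Ax^k)\|$. For $z\in\Gamma$, expanding the squares and using (4) gives
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-a_k^2-\gamma\nu b_k^2.$$
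In particular, the sequence is Fejér-monotone with respect to $\Gamma$ and stays within $2R$ of $x^0$. By (4) we also have $d(Ax^k,Q)\le b_k/\delta$ and $d(x^k,C)\le a_k/\delta+\gamma\sqrt L\,b_k$. Hence
$$\gamma\delta^2\rho(x^k)^2\le2a_k^2+5\gamma b_k^2\le\frac5\nu\,(a_k^2+\gamma\nu b_k^2).$$
Together with (3), these inequalities yield
$$d(x^{k+1},\Gamma)^2\le(1-c)\,d(x^k,\Gamma)^2,\qquad c:=\frac{\gamma\nu\delta^2}{5\kappa^2},$$
and the same holds for the second problem.

If $c>1$, then $x^0$ solves both problems and there is nothing to prove. Otherwise Fejér monotonicity gives convergence to some $x^*\in\Gamma$, with
$$\|x^k-x^*\|\le2d(x^k,\Gamma)\le2Re^{-ck/2},$$
and similarly for $y^k$. Now apply Lemma 3.2 with $k=\lceil2\ell/c\rceil\le3\ell/c$. $\square$

**Corollary 3.4.** *Let two problems be $(R,\kappa)$-regular at $x^0$ and at distance at most $\varepsilon$, where $0<\kappa\varepsilon\le R/3$. With the operators (9), the limits of Algorithm 3.1 satisfy*
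$$\|x^*-y^*\|\le\frac{35}{(2-\gamma L)\,\delta\sqrt{1-\delta}}\;\kappa\varepsilon\sqrt{n\log\frac R{\kappa\varepsilon}},\qquad n=\max\{N,M\}.\tag{13}$$

**Proof.** By Theorem 2.6 we may take $\omega^2=8n\varepsilon^2/(1-\delta)$. Put $\ell=\log(R/(\kappa\varepsilon))$ in (12), and use $\nu\delta\sqrt{1-\delta}<4/5$ to absorb the last term. $\square$

## 4. The parallel algorithm

We return to arbitrary $p$, $r$ and weights, and to Algorithm 4.1 of [9].

**Algorithm 4.1.**

**Initialization:** *Choose $x^0\in\mathbb R^N$ and $\gamma\in(0,2/L)$, where $L=\sum_i\alpha_i+\|A\|^2\sum_j\beta_j$.*

**Iterative step:** *Compute $x^{k+1}=x^k-\gamma G(x^k)$, where*
$$G(x):=\sum_{i=1}^p\alpha_i(I-U_i)(x)+\sum_{j=1}^r\beta_jA^t(I-T_j)(Ax).$$

**Theorem 4.2.** *Let two problems be $(R,\kappa)$-regular at $x^0$ and at distance at most $\varepsilon$, where $0<\kappa\varepsilon\le R/3$. With the operators (9), Algorithm 4.1 converges to a solution of each, and the two limits satisfy (13).*

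**Proof.** As in [9], we pass to a product space in the manner of Pierra [16]. Let
$$\mathbf Ax:=\big((\sqrt{\alpha_i}\,x)_i,\ (\sqrt{\beta_j}\,Ax)_j\big),\qquad\mathbf Q:=\prod_i\sqrt{\alpha_i}\,C_i\times\prod_j\sqrt{\beta_j}\,Q_j.$$
Let $\mathbf T$ act on the blocks by $w\mapsto\sqrt{\alpha_i}\,U_i(w/\sqrt{\alpha_i})$ and $w\mapsto\sqrt{\beta_j}\,T_j(w/\sqrt{\beta_j})$. Then $\|\mathbf A\|^2=L$ and $d(\mathbf Ax,\mathbf Q)=\rho(x)$. Algorithm 4.1 is Algorithm 3.1 for $\mathbf A$, $\mathbf T$, $C=\mathbb R^N$ and $U=I$.

Summing over the blocks shows that $\mathbf T$ satisfies (4) for $\mathbf Q$. By Theorem 2.6, it also shows that $(\mathbf T,\mathbf T')$ satisfies (5) with $\omega^2=8n\varepsilon^2/(1-\delta)$. Theorem 3.3 now gives (13), as in Corollary 3.4. $\square$

This reduction also shows that Algorithm 4.1 converges, on a regular problem, for any choice of $E$-$\delta$ operators.

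**Remark 4.3.** Under a Slater condition only the unperturbed problem needs to be checked. Suppose that $\|z-x^0\|\le R$ and that the balls of radius $s$ about $z$ and $Az$ lie in every $C_i$ and every $Q_j$, respectively. If $m$ is the largest of the distances in (1), then $(sx+mz)/(s+m)\in\Gamma$. Thus (3) holds with $\kappa=3R/(s\sqrt w)$, where $w$ is the smallest weight. Moving each set by at most $s/2$ preserves the hypothesis, with $s/2$ in place of $s$.

## 5. Lower bounds

We first show that the dependence of (13) on $\kappa$, $n$ and $\varepsilon$ is optimal for Algorithm 4.1 among invariant rules.

**Theorem 5.1.** *Fix an invariant rule, $N\ge4$ and $\kappa\ge5$. For every sufficiently small $\varepsilon>0$ there are a point $x^0$ and two problems with $p=1$, $r=M=2N-4$, unit weights and a common matrix, with the following properties. Both are $(2,\kappa)$-regular at $x^0$, their distance is at most $\varepsilon$, and for every $\gamma\in(0,2/L)$ the limits of Algorithm 4.1 satisfy*
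$$\|x^*-y^*\|\ge\frac\delta{1100}\,\kappa\varepsilon\sqrt{N\log(1/\varepsilon)}.$$

**Proof.** We build a self-similar orbit along which the algorithm slowly contracts a direction in which the sets are almost flat. Put $d=N-2$, write points as $(s,t,z)\in\mathbb R^d\times\mathbb R\times\mathbb R$, and let $e_1,\dots,e_N$ be the standard basis. Set
$$\eta:=\frac{25}{\kappa^2},\qquad m:=\frac{44\eta}{\log(1/\varepsilon)},\qquad a:=\frac{\sqrt{32m}}\delta,\qquad w:=\frac4{\delta a\sqrt d}.$$
The symbols $O$ and $o$ refer to $\varepsilon\to0$, hence $a\to0$, with $N,\kappa,\delta$ fixed. Let
$$C:=\{(s,t,z)\mid t\ge a\|s\|_1/\sqrt d\},\qquad D:=I-T_C.$$
By invariance, $D$ is positively homogeneous and independent of $z$. By (4), its last component vanishes.

*Step 1: a point at which $D$ grows in one direction.* For $\sigma\in\{-1,1\}^d$, the point $x=(w\sigma,-1,0)$ is at distance at least $(1+4/\delta)/\sqrt{1+a^2}$ from $C$. Thus $\|D(x)\|\ge2$, and (4), applied with $0\in C$, gives
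$$w\sum_{i\le d}\sigma_iD_i(x)\ge\|D(x)\|^2-\|D(x)\|\ge2.$$
Averaging over $\sigma$, we find an index $i$ and an edge of this cube, parallel to $e_i$, along which $D_i$ increases by at least $4/(dw)=8mw$. We relabel so that $i=1$.

Along the line containing this edge, $D_1$ is continuous and nondecreasing. Suppose that every point of the edge lay in an open interval of length at most $w$ on which the mean slope of $D_1$ is less than $m$. A minimal finite subcover would have multiplicity at most two, hence total length at most $8w$. The increase would then be less than $8mw$, a contradiction. So the edge contains a point $\hat x$ with
$$\xi\,\big(D_1(\hat x+\xi e_1)-D_1(\hat x)\big)\ge m\xi^2\quad\text{for }|\xi|\le w.\tag{14}$$

Let $x\in\lambda\hat x+\mathbb Re_N$ with $\lambda>0$. Let $v=(v_1,v',v_N)$ with $\|v\|\le\lambda w$, and put $\Delta=D(x+v)-D(x)$. Firm nonexpansiveness at the points $x+v$ and $x+v_1e_1/2$ gives
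$$v_1\big(D_1(x+v)-D_1(x+v_1e_1/2)\big)\ge-\|v'\|^2/2.$$
With (14) and homogeneity, this yields $v_1\Delta_1\ge mv_1^2/2-\|v'\|^2/2$. Moreover,
$$\langle\Delta,v\rangle\ge v_1\Delta_1-\|\Delta\|^2-\|v'\|^2/4\quad\text{and}\quad\|\Delta\|^2\le\langle\Delta,v\rangle.$$
Therefore
$$\langle\Delta,v\rangle\ge mv_1^2/4-\|v'\|^2/2.\tag{15}$$

*Step 2: a self-similar orbit.* Define
$$x^0:=a^4\hat x+e_N,\qquad f:=\eta x^0-D(x^0)+a^4e_{N-1},\qquad g_1:=f/\sqrt{\langle f,x^0\rangle}.$$
Since $\|\hat x\|=O(1/a)$ and $e_N\in C$, we have $x^0=e_N+O(a^3)$ and $g_1=\sqrt\eta\,e_N+O(a^3)$. Let $g_2:=-e_{N-1}$, and let $g_3,\dots,g_{2d}$ be the vectors $\pm(e_i-x_i^0e_N)$ for $2\le i\le d$.

Take $Q_j:=\{y\in\mathbb R^{2d}\mid y_j\le0\}$. By (4) and invariance, $(I-T_{Q_j})(y)=\lambda_j(y_j)_+e_j$ for some constant $\lambda_j\in[\delta,1]$. Let the $j$-th row of $A$ be $g_j/\sqrt{\lambda_j}$. Then
$$G(x)=D(x)+\sum_j\langle g_j,x\rangle_+\,g_j,\qquad G(x^0)=\eta x^0.$$

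The sum of the operators $I-T_{Q_j}$ is firmly nonexpansive, hence so is $G/(1+\|A\|^2)$. Since $\|A\|\ge1$ and $d\ge2$, we have $L=1+2d\|A\|^2\ge2(1+\|A\|^2)$. So $\gamma<1/2$ and $\gamma G$ is firmly nonexpansive. By homogeneity, $x^k=\mu^kx^0$ with $\mu=1-\gamma\eta$. In particular, $x^*=0$.

*Step 3: regularity.* Given any $x$, write $\rho=\rho(x)$. First replace $s_i$ by $x_i^0z$ for $2\le i\le d$, which moves the point by at most $\rho$. Next increase $t$ until the point lies in $C$, which moves it by at most $2\sqrt2\,\rho$. All constraints except possibly that of $g_1$ now hold, and the inner product of the point with $g_1$ is at most $(1+o(1))\rho$.

The other constraints define a convex cone, which contains a vector of the form $-e_N+O(a^3)$. Adding a nonnegative multiple of this vector, of length at most $(1+o(1))\rho/\sqrt\eta$, brings the point into $\Gamma$. Thus $d(x,\Gamma)\le5\rho/\sqrt\eta=\kappa\rho$ for all $x$.

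*Step 4: the perturbation.* Put $h:=\varepsilon\sqrt d/(2a)$, and let $\{x^k+v^k\}$ be the orbit of $x^0+he_1$. Firm nonexpansiveness of $\gamma G$ gives
$$\|v^{k+1}\|^2\le\|v^k\|^2-\gamma\langle G(x^k+v^k)-G(x^k),v^k\rangle\le\|v^k\|^2.$$
Let $K=\lceil10/(\gamma m)\rceil$. Then $\mu^K\ge e^{-22\eta/m}=\sqrt\varepsilon$, so for small $\varepsilon$ we have $\|v^k\|\le h\le a^4\mu^k$ for all $k\le K$. For these $k$, both orbits have nonnegative inner products with $g_1$ and $g_2$, and (15) applies with $\lambda=a^4\mu^k$. Writing $v=v^k$, we get
$$\langle G(x^k+v)-G(x^k),v\rangle=\langle\Delta,v\rangle+\|v'\|^2+\eta v_N^2+O(a^3)\|v\|^2\ge\frac m5\|v\|^2.$$
Consequently $\|v^k\|\le h/2$ for all $k\ge K$.

The second problem has the sets $C-he_1$ and $Q_j-hAe_1$. By invariance, its orbit from $x^0$ is $x^k+v^k-he_1$. Therefore
$$\|x^*-y^*\|\ge\frac h2=\frac{\delta\kappa\varepsilon\sqrt{d\log(1/\varepsilon)}}{20\sqrt{1408}},$$
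which implies the stated bound because $d\ge N/2$.

We have $d_H(C,C-he_1)\le ah/\sqrt d=\varepsilon/2$. Among the $Q_j$ only $Q_1$ moves, and it moves by $O(a^3h)=o(\varepsilon)$. So the distance between the problems is at most $\varepsilon$. Both solution sets are within distance $2$ of $x^0$, and Step 3 applies to both problems by translation. $\square$

One might hope to remove the logarithm by giving up invariance, or by letting each operator depend on all the sets of the problem. The next theorem excludes this for nonexpansive operators, already for half-planes.

**Theorem 5.2.** *Let $0<\delta\le1$, $p=\lceil80/\delta^2\rceil$, $r=7p$, $N=M=2$ and $A=I$. Let all weights equal $1/(8p)$, so that $L=1$, and fix $\gamma\in(0,2)$. Suppose that nonexpansive $E$-$\delta$ operators have been chosen for the sets of each such problem, in any manner independent of the starting point. Then, for every sufficiently small $\varepsilon>0$, there are a point $x^0$ and two problems at distance at most $\varepsilon$, both $(3,3\sqrt p)$-regular at $x^0$, for which the limits of Algorithm 4.1 satisfy*
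$$\|x^*-y^*\|\ge\frac{\varepsilon\sqrt{\log(1/\varepsilon)}}{2p^{3/2}}.$$

**Proof.** We show that a small disc about the vertex of a flat wedge attracts a set of starting points of large area. Set
$$\tau:=\frac\gamma8,\qquad K:=\Big\lceil\frac{5\log(1/\varepsilon)}{\tau\delta^2}\Big\rceil,\qquad a:=\sqrt{\frac{2p^3}{\tau K}},\qquad h:=\frac\varepsilon{4a}.$$
Let $n_i=(\sin\psi_i,\cos\psi_i)$, where $\psi_1,\dots,\psi_p$ are equally spaced from $-a$ to $a$. For $c\in[0,1]\times\{0\}$ consider the problem with
$$C_i=\{x\mid\langle n_i,x-c\rangle\le0\},\qquad Q_j=\mathbb R^2.$$
Its solution set $\Gamma$ is a wedge with vertex $c$. Moving vertically shows that $d(x,\Gamma)\le\max_id(x,C_i)/\cos a$. So, for small $\varepsilon$, the problem is $(3,3\sqrt p)$-regular at every point of the rectangle $X:=[-1,2]\times[1,2]$.

By (4), $I-U_i$ takes values in $\mathbb R_+n_i$. Nonexpansiveness forces it to be constant on lines orthogonal to $n_i$. Thus one step of the algorithm is
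$$\Phi(x)=x-\frac\tau p\sum_i\varphi_i(\langle n_i,x-c\rangle)\,n_i,$$
where each $\varphi_i$ is nondecreasing and $2$-Lipschitz, with $\delta\xi_+\le\varphi_i(\xi)\le\xi_+$. The map $\Phi$ is nonexpansive, and it is bi-Lipschitz because $\tau<1/4$. Hence the limit map $\Pi_c$ is nonexpansive. Put
$$X_c:=\{x\in X\mid\|\Phi^K(x)-c\|\le h\}.$$
We claim that
$$\operatorname{area}(X_c)\ge27h.\tag{16}$$

For $x\in X$, the vector $x-\Pi_c(x)$ lies in the cone spanned by the $n_i$ and has length at most $6$. Its first coordinate is therefore at most $1/2$ in absolute value. No iterate enters $\Gamma$, since each step is shorter than the distance to $\Gamma$. So $\Pi_c(x)$ lies on the boundary of $\Gamma$. By continuity, every horizontal segment crossing $X$ contains a point whose limit is $c$.

Along the orbit of such a point, $x^k-c$ lies in the cone spanned by the $n_i$. Hence $\langle n_i,x^k-c\rangle\ge\|x^k-c\|/\sqrt2$ for all $i$, and (4) gives
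$$\|x^{k+1}-c\|^2\le(1-\tau\delta^2/2)\,\|x^k-c\|^2.$$
It follows that $\|x^K-c\|\le3\varepsilon^{5/4}\le h/2$. The endpoints of the segment are not in $X_c$, because their limits are at distance at least $1/2$ from $c$. So the image of the segment under $\Phi^K$ has length at least $h$ inside the disc of radius $h$ about $c$. Integrating over the segments gives
$$\int_{X_c}\|J(x)\|\,dx\ge h,\tag{17}$$
where $J$ is the Jacobian matrix of $\Phi^K$.

Since $\Phi$ is bi-Lipschitz, the chain rule applies at almost every $x$. It expresses $J(x)$ as a product of $K$ matrices $I-\tau H_k$, each $H_k$ being of the form $\frac1p\sum_i\varphi_i'\,n_in_i^t$. For any unit vector $e$, all but at most one of the $n_i$ satisfy $|\langle n_i,e\rangle|\ge a/p$. Therefore
$$\det(I-\tau H_k)\ge e^{-2\tau\operatorname{tr}H_k},\qquad\|I-\tau H_k\|\le e^{-\tau(a/p)^2(\operatorname{tr}H_k-2/p)}.$$

If $\sum_k\operatorname{tr}H_k>4K/p$, then $\|J(x)\|\le e^{-4}$. Otherwise $\det J(x)\ge e^{-8\tau K/p}\ge\sqrt\varepsilon/2$. As $\Phi^K$ is injective, the points of $X_c$ of the second kind have area at most $2\pi h^2/\sqrt\varepsilon\le h/2$. Since $\|J\|\le1$, inequality (17) yields
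$$h\le h/2+e^{-4}\operatorname{area}(X_c),$$
which proves (16).

Now take the vertices $c_j=(4hj,0)$, for integers $0\le j\le1/(4h)$. By (16), the areas of the sets $X_{c_j}$ add up to at least $27/4$, while $X$ has area $3$. So some $x^0$ lies in $X_{c_j}\cap X_{c_l}$ with $j<l$, and then
$$\|\Pi_{c_j}(x^0)-\Pi_{c_l}(x^0)\|\ge4h(l-j)-2h\ge2h(l-j).$$
By the triangle inequality, the limits from $x^0$ for two consecutive vertices differ by at least
$$2h=\frac\varepsilon{2a}\ge\frac{\varepsilon\sqrt{\log(1/\varepsilon)}}{2p^{3/2}}.$$
Corresponding sets of these two problems are at Hausdorff distance at most $4h\sin a\le\varepsilon$. Since the weights sum to $1$, the problems are at distance at most $\varepsilon$. $\square$

We close with the scope of these results. The lower bounds concern the parallel algorithm; for Algorithm 3.1 with an arbitrary rule we do not claim optimality. The dependence of (13) on $\delta$ and $\gamma L$ has not been optimized. Evaluating the operators (9) requires moments of a log-concave density and the solution of the scalar equation (7), and we make no claim that this is cheaper than projecting.
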